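\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On-Chain Auctions with Cheap Deposits:\\ Efficient Allocation and Burnt Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a common on-chain version of the second-price auction, bidders move in turn and back a hidden bid with a public, costly deposit. We determine what remains of the Vickrey outcome as the unit cost of depositing tends to zero. There may be any fixed number of bidders. Valuations are independent and atomless with a common interval as support, nobody bids above his valuation, and deposits are not capped.

In all equilibria, the allocation and the bidders' expected payoffs converge to those of the Vickrey auction. Revenue need not. Its limits lie between the expected highest valuation among the winner's predecessors and the Vickrey revenue, and the shortfall is burnt in deposit costs. Every point of this interval is a limit of perfect Bayesian equilibria of nearby games with discrete valuations and a vanishing bid increment. Over such limits we obtain tight guarantees for identically distributed bidders: half of the Vickrey revenue, and a share of optimal welfare that is $1/2$ for two bidders and about $0.723$ for many. For two bidders the guarantees are tight without discretization. A small fee on deposits, set without knowledge of the prior, restores Vickrey revenue and welfare in the limit in all equilibria.
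\end{abstract}

\section{Introduction}

A smart contract cannot collect a debt, so a sealed-bid auction on a blockchain asks for collateral. Each bidder locks up a deposit that is at least as large as his bid. Later bidders see the deposit but not the bid. At the end the bids are opened, the highest bidder pays the second-highest bid, and the remaining funds are released. Locking up funds costs a small fraction $c$ of the amount locked. The format is used in the hope that for small $c$ it works like the auction of Vickrey~\cite{vickrey}.

Schlegel and Mamageishvili~\cite{SM} model this format for two bidders and point out two dangers. A large deposit can keep a stronger rival out, so that the item is misallocated. A large deposit is also wasteful in itself. They list cheaper deposits among the remedies and ask whether another payment rule would do better. Both matters concern all equilibria of a signalling game, and cannot be settled by examining particular ones.

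We study all equilibria for any fixed number of bidders. Valuations are independent, atomless and supported on a common interval. As in~\cite{SM}, nobody bids above his valuation. As $c\to0$, the first danger disappears and the second does not:
\begin{enumerate}
\item The allocation becomes efficient and each bidder gets his Vickrey payoff, whatever his position in the order. Whatever is spent on deposits therefore comes out of the seller's revenue (Theorem~\ref{thm:all}).
\item Let $L$ be the highest valuation among those who arrive before the strongest bidder, and let $v_{(2)}$ be the second-highest valuation. With uncapped deposits, the set of limit revenues is exactly $[E[L],E[v_{(2)}]]$. The bounds hold for all equilibria. Each point is attained by exact equilibria of nearby discrete games, and by approximate equilibria of the original game (Theorem~\ref{thm:interval}).
\item This determines the limiting price of anarchy for every number of bidders. With identical distributions, up to half of the revenue can be burnt. With different distributions, almost all revenue and welfare can be burnt (Corollary~\ref{cor:poa}). For two bidders these worst cases are approached by exact equilibria with continuous bids and valuations (Proposition~\ref{prop:two}).
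\item If the seller charges a fee of $\sqrt c$ per unit deposited, revenue and welfare converge to their Vickrey values in all equilibria (Corollary~\ref{cor:fee}).
\end{enumerate}

The reason for the persistent loss is simple. A bidder who keeps his rivals out saves the price they would have set, and this saving does not shrink with $c$. To be credible, his signal must cost about as much as it saves. When deposits become cheaper, they just become larger. The seller keeps the competition from bidders who moved before the winner, since their bids are already placed. She can lose all competition from those who move after him.

\subsection{Literature}

The closest work is~\cite{SM}, whose model we extend from two identically distributed bidders to $n$ possibly different ones. It studies particular separating and pooling profiles and gives no bounds over all equilibria.

Pre-emption of later bidders is studied in~\cite{fishman,DH,BK}. In particular, Daniel and Hirshleifer~\cite{DH} show that signalling can survive vanishing bidding costs. There the signal is a jump bid, which the seller receives if it wins. Here the signal is separate from the bid and its cost goes to nobody, as with burnt money in~\cite{ASB}. Second-price auctions with sequential costly entry are the topic of~\cite{CK,mcadams}. Strong bidders who pose as weak ones appear in H\"orner and Sahuguet~\cite{HS}. Bidding only when one beats all predecessors appears in Apt and Markakis~\cite{AM}, with public bids and no costs. All equilibria of the costless simultaneous auction are described in~\cite{BH}.

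H\"afner, Pycia and Zeng~\cite{HPZ} show that the second-price auction has an equilibrium that is unaffected by leaked actions. Our question is what else can happen once actions carry a small cost. Cryptographic hiding of deposits is pursued in~\cite{chin}, and reimbursement of on-chain bidding costs in~\cite{nelson}. Our proof of Theorem~\ref{thm:all} combines two standard tools in a backward induction: the envelope formula~\cite{myerson}, and the deviation to truthful bidding used in price-of-anarchy arguments~\cite{RST}.

\section{Model and Results}

There are $n\ge2$ risk-neutral bidders with independent valuations $v_i\in[0,1]$, distributed according to $F_i$. Bids come from a set $T$. In~\cite{SM}, $T=[0,1]$, and we denote this case by $\delta=0$. We also allow a bid increment $\delta>0$ with $1/\delta$ an integer. Then $T=\{0,\delta,\dots,1\}$, and valuations lie in $T$ as well.

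Bidders move in the order $1,\dots,n$. Bidder $i$ observes the earlier deposits. He chooses a deposit $d_i\ge0$, which costs him $cd_i$, and a hidden bid $b_i\in T$ with $b_i\le d_i$.\footnote{In~\cite{SM} there is a maximal deposit, meant to be very large. A maximum of $1+1/c$ or more would not affect the equilibria that we construct. Fixed caps are discussed in Section~\ref{sec:fee}.} The highest bid wins, ties go to the later bidder, and the winner $I$ pays the highest other bid. Since bids are hidden, it is always optimal to choose
\[
b_i=\max\{b\in T: b\le\min\{v_i,d_i\}\}.
\]
Following~\cite{SM}, we consider profiles in which everyone does so. Deposits may be randomized. We write $R$ for the expected price and $C=cE[\sum_i d_i]$ for the expected \emph{waste}. Welfare is $E[v_I]-C$.

A profile is an \emph{$\varepsilon$-equilibrium} if almost no type of any bidder can raise his expected payoff by more than $\varepsilon$. For $\varepsilon=0$ this is a Bayes--Nash equilibrium, and we simply say \emph{equilibrium}. A \emph{perfect Bayesian equilibrium} (PBE) also requires optimal play after every history, under beliefs that follow Bayes' rule where it applies.

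We call a prior $F=(F_1,\dots,F_n)$ \emph{admissible} if all $F_i$ are continuous and have the same support $[\ell,1]$, where $0\le\ell<1$. A \emph{vanishing sequence} for $F$ is a sequence of $\varepsilon_k$-equilibria of games $(F^k,c_k,\delta_k)$ such that
\[
F_i^k\to F_i\ \text{ weakly for all } i,\qquad c_k\to0,\qquad\delta_k\to0,\qquad\varepsilon_k\to0.
\]
The basic example is $F^k=F$ and $\delta_k=\varepsilon_k=0$.

Let $v_{(1)}\ge v_{(2)}$ be the two highest valuations and let $i^*$ be the first bidder with valuation $v_{(1)}$. Define
\[
L:=\max_{j<i^*}v_j,
\]
where the maximum over the empty set is $0$. In the statements below, expectations of these variables refer to $F$.

\subsection{Properties of all equilibria}

\begin{theorem}\label{thm:all}
Let $F$ be admissible. Along every vanishing sequence for $F$:
\begin{enumerate}[(a)]
\item The probability that the winner has the highest valuation tends to $1$.
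\item The expected payoff of bidder $i$ tends to $E[(v_i-\max_{j\ne i}v_j)^+]$. Consequently $R_k+C_k\to E[v_{(2)}]$.
\item For every $\eta>0$, the price lies in $[L-\eta,v_{(2)}]$ with probability tending to $1$. Consequently every limit point of $R_k$ lies in $[E[L],E[v_{(2)}]]$.
\end{enumerate}
\end{theorem}

The difficulty is that a bidder might keep his deposit low on purpose, so that later bids stay low as well. The proof rules this out by working backwards. Let
\begin{equation}\label{eq:m}
m_i:=\max\{b_1,\dots,b_{i-1},v_{i+1},\dots,v_n\}.
\end{equation}
By depositing his valuation, bidder $i$ secures $(v_i-m_i)^+-c$, however the others react. If later bidders take all their opportunities to win, then he can win only when $v_i\ge m_i$. By the envelope formula he reaches the secured payoff only if he too wins in almost all of these cases.

\subsection{The range of revenue}

The bounds on revenue cannot be improved.

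\begin{theorem}\label{thm:interval}
Let $F$ be admissible and let $E[L]\le r\le E[v_{(2)}]$.
\begin{enumerate}[(a)]
\item There is a vanishing sequence for $F$ that consists of perfect Bayesian equilibria and has $R_k\to r$ and $C_k\to E[v_{(2)}]-r$. In it $\delta_k>0$, each $F_i^k$ has full support on the grid, and $c_k$ is small relative to $\delta_k$. If the $F_i$ are identical, so are the $F_i^k$.
\item For the prior $F$ itself, $\delta=0$ and any $c>0$, there is a $c$-equilibrium with $R=r$.
\end{enumerate}
\end{theorem}

One might try to reach the lower end with deposits that reveal valuations, as in Proposition~1 of~\cite{SM}. That profile is open to a deviation which its first-order condition leaves out. If the last bidder infers the valuation $u$ from a deposit larger than $u$, he bids at most $u$. A type slightly above $u$ can then make the same deposit, bid his own valuation, and win even when the last bidder enters.

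In our equilibria a deposit therefore reveals only a \emph{lower bound} on the bid, which we call a claim. Strong bidders sometimes make weak claims. This keeps later entrants bidding close to their valuations. The deposit for each claim costs what the claim saves, up to a constant, so a bidder is indifferent among all large deposits whose claims are true. Varying how much is claimed traces out the whole interval.

\subsubsection*{Price of anarchy}

With $N$ binomially distributed with parameters $n$ and $p$, let
\[
\beta_n:=\max_{0<p\le1}\frac{E[\mathbf 1_{\{N\ge2\}}/N]}{Pr[N\ge1]}.
\]
Then $\beta_2=1/2$, $\beta_3\approx0.369$, and
\[
\lim_{n\to\infty}\beta_n=\max_{\lambda>0}\frac1{e^\lambda-1}\sum_{k\ge2}\frac{\lambda^k}{k\cdot k!}\approx0.277.
\]

\begin{corollary}\label{cor:poa}
Fix $n$ and consider limit points along vanishing sequences for admissible priors. If the $F_i$ are identical, revenue is at least $\frac12E[v_{(2)}]$ and welfare is at least $(1-\beta_n)E[v_{(1)}]$. Neither constant can be improved, even for sequences of perfect Bayesian equilibria. If the $F_i$ may differ, neither inequality holds with any positive constant.
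\end{corollary}

\subsection{Two bidders with a fixed prior}

The loss does not depend on discretization or on approximate optimality.

\begin{proposition}\label{prop:two}
Let $n=2$, $\delta=0$ and $\ell>0$.
\begin{enumerate}[(a)]
\item Suppose $F_1$ and $F_2$ have support $[\ell,1]$ and densities that lie between positive constants there. For every $z\in(\ell,1)$ and all small $c$ there is a pure PBE in which bidder $1$ uses two deposit levels, and as $c\to0$,
\[
C\to(1-F_1(z))\int_\ell^z w\,dF_2(w)>0.
\]
\item Suppose both valuations are uniform on $[\ell,1]$ with $\ell\ge1/2$. For every $c<1-\ell$ there is a PBE such that $C\to\ell/2$ as $c\to0$.
\end{enumerate}
\end{proposition}

In (b), the Vickrey revenue is $(1+2\ell)/3$ and optimal welfare is $(2+\ell)/3$. For $\ell=1/2$, three eighths of the revenue is burnt in the limit. As $\ell\to1$, half of revenue and half of welfare are burnt. In (a), take $z$ near $1$, with $F_1$ concentrated above $z$ and $F_2$ just below it. Then nearly everything is burnt. So for two bidders, Corollary~\ref{cor:poa} is tight already for exact equilibria with fixed continuous priors.

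\subsection{A payment rule with a deposit fee}\label{sec:fee}

When densities are bounded, misallocation vanishes at a linear rate.

\begin{proposition}\label{prop:rate}
Let $\delta=0$, and let all $F_i$ have densities on $[0,1]$ with values in $[\underline f,\bar f]$, where $\underline f>0$. Put $A=n^2\bar f(\bar f/\underline f)^{n-1}$. For every $c>0$ and in every equilibrium,
\[
Pr[v_I<v_{(1)}]\le Ac\qquad\text{and}\qquad R+C\ge E[v_{(2)}]-A(1+1/\underline f)\,c.
\]
\end{proposition}

It remains to control the waste. The proofs of Theorem~\ref{thm:all} and Proposition~\ref{prop:rate} use only deviations to deposits of at most $1$. They therefore remain valid under a cap $\bar d\ge1$, which gives $C\le nc\bar d$. But a useful cap has to lie above all valuations and far below $1/c$, so the designer must know the scale of valuations. The following rule needs no such knowledge: in addition to the price, the seller collects a fee $\tau d_i$ from each bidder $i$.

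\begin{corollary}\label{cor:fee}
Let $F$ be admissible, $\delta=0$ and $\tau=\sqrt c$. As $c\to0$, along any sequence of equilibria, welfare tends to $E[v_{(1)}]$ and the seller's income tends to $E[v_{(2)}]$. Under the assumptions of Proposition~\ref{prop:rate}, both shortfalls are $O(\sqrt c)$, uniformly over equilibria.
\end{corollary}

The fee does not stop signalling. It directs almost all of the cost of signalling to the seller.

\section{Conclusion}

Under our assumptions, cheap deposits bring the auction close to the Vickrey auction for the bidders, but not necessarily for the seller. Making deposits slightly more expensive, with the seller collecting the difference, removes the loss in the limit.

Some questions remain open. For a fixed continuous prior we do not determine which part of the revenue interval is reached by exact equilibria. In particular, for $n\ge3$ the tightness of Corollary~\ref{cor:poa} relies on nearby discrete games or on approximate equilibria. Nor do we prove that an exact equilibrium exists for every continuous prior. Finally, our bounds hold under any refinement, but we have not examined which of the wasteful equilibria survive one.

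\begin{thebibliography}{99}
\bibitem{AM} K.~R. Apt and V.~Markakis. Optimal strategies in sequential bidding. arXiv:0810.3182, 2008.
\bibitem{ASB} D.~Austen-Smith and J.~S. Banks. Cheap talk and burned money. \emph{Journal of Economic Theory}, 91(1):1--16, 2000.
\bibitem{BH} A.~Blume and P.~Heidhues. All equilibria of the Vickrey auction. \emph{Journal of Economic Theory}, 114(1):170--177, 2004.
\bibitem{BK} J.~Bulow and P.~Klemperer. Why do sellers (usually) prefer auctions? \emph{American Economic Review}, 99(4):1544--1575, 2009.
\bibitem{CK} X.~Che and T.~Klumpp. Entry deterrence in dynamic second-price auctions. \emph{American Economic Journal: Microeconomics}, 8(2):168--201, 2016.
\bibitem{chin} K.~Chin, K.~Emura, K.~Omote, and S.~Sato. A sealed-bid auction with fund binding: Preventing maximum bidding price leakage. arXiv:2207.10823, 2022.
\bibitem{DH} K.~D. Daniel and D.~Hirshleifer. A theory of costly sequential bidding. \emph{Review of Finance}, 22(5):1631--1665, 2018.
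\bibitem{fishman} M.~J. Fishman. A theory of preemptive takeover bidding. \emph{RAND Journal of Economics}, 19(1):88--101, 1988.
\bibitem{HPZ} S.~H\"afner, M.~Pycia, and H.~Zeng. Mechanism design with information leakage. arXiv:2511.00715, 2025.
\bibitem{HS} J.~H\"orner and N.~Sahuguet. Costly signalling in auctions. \emph{Review of Economic Studies}, 74(1):173--206, 2007.
\bibitem{mcadams} D.~McAdams. On the benefits of dynamic bidding when participation is costly. \emph{Journal of Economic Theory}, 157:959--972, 2015.
\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.
\bibitem{nelson} M.~Nelson, J.~Stanick, E.~Lock, and F.~Marmolejo-Coss\'{\i}o. Reimbursement as a revenue instrument in costly clock auctions. arXiv:2611.28447, 2026.
\bibitem{RST} T.~Roughgarden, V.~Syrgkanis, and \'E.~Tardos. The price of anarchy in auctions. \emph{Journal of Artificial Intelligence Research}, 59:59--101, 2017.
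\bibitem{SM} J.~C. Schlegel and A.~Mamageishvili. On-chain auctions with deposits. arXiv:2103.16681, 2021.
\bibitem{vickrey} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.
\end{thebibliography}

\appendix

\section{Approximate equilibria}

We begin with the simpler construction, which serves as a benchmark for the exact one.

\begin{proof}[Proof of Theorem~\ref{thm:interval}(b)]
Fix $\theta\in[0,1]$. The bidders keep track of a public \emph{floor} $a$, which starts at $0$. Consider bidder $i<n$. Let $G$ be the distribution function of the highest earlier bid $B$ given the earlier deposits, and put
\[
K(y)=\prod_{j>i}F_j(y),\qquad W(v)=\int_0^vG(y)K(y)\,dy,\qquad S(s)=\int_0^sG(y)\big(K(s)-K(y)\big)\,dy.
\]
If $v_i\le a$, he deposits $0$. Otherwise he claims $s=v_i$ with probability $\theta$, and $s=a$ with probability $1-\theta$. He deposits $1+S(s)/c$ and bids $v_i$, and the floor becomes $s$. A deposit that corresponds to no claim leaves the floor unchanged; after an unexpected deposit of this kind, later bidders compute $G$ as if he had bid $0$. Bidder $n$ deposits $v_n$ if $v_n>a$, and $0$ otherwise.

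Each earlier bid is believed to be $0$, or equal to a claim, or drawn from the prior conditional on exceeding an earlier floor. Hence $G=0$ below $a$, and $G>0$ above $\max\{a,\ell\}$. So $S(a)=0$, while $S$ is positive and strictly increasing above $\max\{a,\ell\}$. The deposit therefore identifies the claim.

Suppose the floor after bidder $i$ is $s$. The highest later bid $Y$ is independent of $B$ and satisfies $Pr[Y\le y]=K(\max\{y,s\})$. Before deposit costs, type $v$ obtains at most
\[
E[(v-\max\{B,Y\})^+]=\int_0^vG(y)K(\max\{y,s\})\,dy\le W(v)+S(s),
\]
and he obtains exactly $W(v)+S(s)$ if he bids $v\ge s$. Thus no deposit yields more than $W(v)$. The prescribed deposit yields $W(v)-c$ if $v>a$, and $0=W(v)$ if $v\le a$. Bidder $n$ also forgoes at most $c$. So the profile is a $c$-equilibrium.

For $\theta=0$ everyone bids his valuation, and $R=E[v_{(2)}]$. For $\theta=1$ only bidders who beat all their predecessors enter, and $R=E[L]$. Revenue is a polynomial in $\theta$, so it takes all values in between.
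\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
It suffices to show that every subsequence has a further subsequence along which the statements hold.

\emph{Passing to a limit.} A plan for bidder $i$ assigns a deposit and a feasible bid, possibly at random, to each history. Against the other strategies in game $k$, it gives a winning probability $x$ and an expected outlay $p\ge0$. By independence, neither depends on his valuation. For $v\in\mathbb R$, let $U_i^k(v)$ be the supremum of $vx-p$ over all plans. This function is convex, nondecreasing and $1$-Lipschitz, and $U_i^k(0)=0$.

Pass to a subsequence along which each $U_i^k$ converges locally uniformly to some $U_i$, and the law of $(v_1,\dots,v_n,b_1,\dots,b_n,I)$ converges weakly. From now on, probabilities refer to the limit law. Almost surely $b_i\le v_i$ for all $i$ and $b_I=\max_jb_j$, since these conditions define a closed set. For each $i$, the valuations $v_i,\dots,v_n$ have the product law given by $F$ and are independent of $(v_j,b_j)_{j<i}$. In particular, valuations are almost surely distinct, and $v_i$ is independent of the variable $m_i$ in~\eqref{eq:m}.

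We need two facts. The first is
\begin{equation}\label{eq:env}
Pr[I=i\mid v_i=v]=U_i'(v)\qquad\text{for $F_i$-almost all }v.
\end{equation}
Let $x_i^k(v)$ be the winning probability of type $v$ in game $k$. Types $v\pm h$ can use his plan, so for $h>0$ and $F_i^k$-almost all $v$,
\[
\frac{U_i^k(v)-U_i^k(v-h)-\varepsilon_k}h\le x_i^k(v)\le\frac{U_i^k(v+h)-U_i^k(v)+\varepsilon_k}h.
\]
Multiply by a continuous function $g\ge0$ and integrate against $F_i^k$. Let $k\to\infty$ and then $h\to0$. The convex function $U_i$ is differentiable outside a countable set, and $F_i$ is atomless. Hence $E[g(v_i)\mathbf 1_{\{I=i\}}]=\int gU_i'\,dF_i$, which is~\eqref{eq:env}.

The second fact is
\begin{equation}\label{eq:secure}
U_i(v)\ge V_i(v):=E[(v-m_i)^+]\qquad\text{for }v\in[0,1],\text{ with equality if }i=n.
\end{equation}
In game $k$, let bidder $i$ deposit and bid the largest element of $T$ that does not exceed $v$. Earlier bids are unaffected, and later bids are at most the later valuations. So he gets at least $(v-m_i)^+-\delta_k-c_k$. Taking expectations and limits gives the inequality. Bidder $n$ pays $m_n$ whenever he wins, which gives the equality.

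\emph{Backward induction.} We claim that for every $i$,
\begin{equation}\label{eq:claim}
U_i=V_i\text{ on }[0,1],\qquad\text{and}\qquad\{I=i\}=\{v_i>m_i\}\text{ almost surely}.
\end{equation}
Assume this for all $j>i$. On the event $I=i$, every bid is at most $v_i$. If some later bidder had a valuation above $v_i$, then the later bidder $j$ with the highest valuation would have $v_j>m_j$, and so $I=j$. Hence $I=i$ implies $v_i\ge m_i$ almost surely. Equality has probability zero, since $v_i$ is atomless and independent of $m_i$. Thus
\begin{equation}\label{eq:incl}
\{I=i\}\subseteq\{v_i>m_i\}\quad\text{almost surely}.
\end{equation}

By~\eqref{eq:env}, $U_i'(v)\le Pr[m_i<v]$ on a dense subset of $[\ell,1]$. Taking limits from the right, the right derivative of $U_i$ at each $v\in[\ell,1)$ is at most $Pr[m_i\le v]$, which is the right derivative of $V_i$. If $i<n$, then $m_i\ge v_n>\ell$ almost surely, so the right derivative of $U_i$ at $\ell$ is $0$. By convexity $U_i=0$ on $[0,\ell]$, and integration gives $U_i\le V_i$ on $[0,1]$. With~\eqref{eq:secure} we obtain $U_i=V_i$, both for $i<n$ and for $i=n$. By~\eqref{eq:env} the two events in~\eqref{eq:incl} now have the same probability. This proves~\eqref{eq:claim}.

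\emph{Part (a).} We have $v_{i^*}>m_{i^*}$, so $I=i^*$ almost surely. The event that the winner's valuation strictly exceeds all others is open. Its probability in game $k$ therefore tends to $1$.

\emph{Part (b).} Let $y_i=\max_{j\ne i}v_j$, so that $y_i\ge m_i$. The events $\{v_i>m_i\}$ and $\{v_i>y_i\}$ both agree with $\{I=i\}$ almost surely, and $v_i$ is independent of $(m_i,y_i)$. Hence $F_i(m_i)=F_i(y_i)$ almost surely. Since $y_i>\ell$ and $F_i$ is strictly increasing on $[\ell,1]$, we get $m_i=y_i$ almost surely. The expected payoff in game $k$ is within $\varepsilon_k$ of $\int U_i^k\,dF_i^k$, which tends to $E[(v_i-y_i)^+]$. These limits sum to $E[v_{(1)}-v_{(2)}]$. In every game the payoffs sum to $E[v_I]-R-C$, so $R_k+C_k\to E[v_{(2)}]$.

\emph{Part (c).} Let $i\ge2$, and suppose that $\max_{j<i}b_j<\max_{j<i}v_j$ with positive probability. Conditional on the earlier valuations and bids, all later valuations fall below $\max_{j<i}v_j$ with positive probability, because this maximum exceeds $\ell$. Then $m_i<y_i$ with positive probability, a contradiction. Hence $\max_{j<i}b_j=\max_{j<i}v_j$ almost surely, and the price is at least $L$. The price is a continuous function of the bids, and $L$ is continuous wherever valuations are distinct. So the lower bound carries over to the sequence. The upper bound holds in every game, since bids do not exceed valuations.
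\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}(a)]
Fix $\delta>0$, priors with full support on $T$, and parameters $\theta\in[0,1]$ and $\eta\in(0,1)$. We construct a PBE for all small $c$. Sums below run over $y\in T$.

\emph{Strategies and beliefs.} Beliefs are common and independent across bidders. The belief about a bidder changes only when he moves. At any history let $B$ be the highest earlier bid, with $B=0$ at the start, and let $G$ be its distribution function under these beliefs. The support of $B$ will always be of the form $T\cap[a,t]$. We call $a$ the floor and put $s_0=a+\delta$.

Bidder $n$ deposits $0$ if $v_n\le a$, and $\min\{v_n-\delta,t\}$ otherwise. A bidder $i<n$ with valuation $v$ acts as follows.
\begin{itemize}
\item If $v\le a$, he deposits $0$.
\item If $v=s_0$, he deposits $s_0$. We call this the claim $s_0$.
\item If $v>s_0$, he chooses a claim $s\in T\cap(s_0,v]$. With probability $\eta$ he draws it uniformly. With probability $(1-\eta)\theta$ he takes $s=v$, and otherwise he takes $s=s_0+\delta$. He deposits the amount $D(s)>1$ defined below and bids $v$.
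\end{itemize}
After these deposits, beliefs follow Bayes' rule. The pair $(a,t)$ becomes $(a,t)$, $(s_0,\max\{t,s_0\})$ or $(s,1)$, respectively. After any other deposit $d$, his valuation, and hence his bid, is believed to be uniform on $T\cap[0,d]$. Then $a$ is unchanged and $t$ becomes at least $\max(T\cap[0,d])$.

Each bid is thus believed to have full support on an interval of the grid, so the same is true of $B$. Only finitely many beliefs occur, and they do not depend on $c$. Hence there is $\mu>0$, independent of $c$, such that at every history each point in the support of $B$ has probability at least $\mu$.

For bidder $i<n$, define
\[
K(s)=\prod_{j>i}F_j(s),\qquad H(y)=F_n(y+\delta)\prod_{i<j<n}F_j(y),
\]
\[
W(v)=\delta\sum_{y<v}G(y)H(y),\qquad S(s)=\delta\sum_{y<s}G(y)\big(K(s)-H(y)\big).
\]
Note that $K(y)\le H(y)\le K(y+\delta)$. So the terms of $S$ are nonnegative, and $S$ is strictly increasing for $s\ge s_0$. Set
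\[
D(s)=s_0+\frac{S(s)-S(s_0)}c .
\]
For small $c$, the amounts $D(s)$ with $s>s_0$ are distinct and exceed $1$ at every history.

\emph{The last bidder.} If $v_n\le a$, he cannot gain from winning. Otherwise the prescribed deposit is the smallest with which he wins whenever $B<v_n$. A smaller deposit loses at least $\delta\mu$ and saves at most $c$. So his strategy is optimal for $c<\delta\mu$.

\emph{Later bids.} Suppose the deposit of bidder $i<n$ leads to the pair $(a',t')$. The highest later bid $Y$ is independent of $B$, and for $y\in T$,
\begin{equation}\label{eq:Y}
Pr[Y\le y]=\begin{cases}K(a'),&y<a',\\ H(y),&a'\le y<t'.\end{cases}
\end{equation}
For the first line, note that nobody enters if all later valuations are at most $a'$. Otherwise the first entrant bids at least $a'$. For the second line, suppose that some bidder $j$ with $i<j<n$ has $v_j>y$. The first such bidder faces a floor of at most $y$ and bids $v_j$. If there is none, then these bidders all bid at most $y$, and bidder $n$ faces a floor of at most $y$ and a top of at least $t'>y$. He then bids at most $y$ exactly when $v_n\le y+\delta$.

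A type $v$ who bids $b\in(0,v]$ wins when $B\le b$ and $Y<b$. Before deposit costs, his payoff is
\begin{equation}\label{eq:gross}
\delta\sum_{y<v}G(\min\{y,b\})\,Pr[Y\le\min\{y,b-\delta\}].
\end{equation}

\emph{The other bidders.} A type $v\le a$ cannot gain from winning, so depositing $0$ is optimal. For $v\ge s_0$ put $U(v)=W(v)+S(s_0)-cs_0$. Then $U(s_0)=\delta G(a)K(s_0)-cs_0$. Since $G(y)H(y)\ge G(s_0)K(s_0)$ for $y\ge s_0$,
\begin{equation}\label{eq:U}
U(v)\ge\delta G(a)K(s_0)+(v-s_0)G(s_0)K(s_0)-cs_0,
\end{equation}
with equality at $v=s_0$. We show that the prescribed deposits yield $U(v)$ and that no deposit yields more.
\begin{enumerate}
\item A deposit $D(s)$ with $s>s_0$. By~\eqref{eq:Y} and~\eqref{eq:gross}, the payoff is
\[
W(v)+\delta\sum_{y<\min\{v,s\}}G(y)\big(K(s)-H(y)\big)-cD(s).
\]
This is at most $U(v)$, with equality if $s\le v$.
\item The deposit $s_0$. He wins when $B\le s_0$ and nobody enters after him. His payoff is the right-hand side of~\eqref{eq:U}.
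\item A deposit below $s_0$. The floor stays at $a$ and he bids at most $a$. He can win only if $B=a$ and nobody enters after him, so his payoff is at most $(v-a)G(a)K(a)$. By~\eqref{eq:U}, $U(v)\ge(v-a)G(a)K(s_0)-c$. This is larger as soon as $c<\delta\mu\,(K(s_0)-K(a))$, and the latter bound is positive by full support.
\item Any other deposit $d>s_0$. Now $a'=a$, and his bid satisfies $s_0\le b\le t'$. In~\eqref{eq:gross}, the terms with $y<a$ vanish. By~\eqref{eq:Y}, each of the others is at most $G(y)H(y)$. So his payoff is at most $W(v)-cs_0\le U(v)$.
\end{enumerate}
We have imposed finitely many positive upper bounds on $c$. Below all of them, the profile is a PBE.

\emph{Revenue.} Revenue is a polynomial $R(\theta)$ that does not depend on $c$. With probability at least $1-n\eta$, nobody draws his claim uniformly. Consider this event.

If $\theta=1$, every claim equals the claimant's valuation. The floor is then the highest earlier valuation, only bidders who exceed it enter, and the price is $L$.

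If $\theta=0$, each bidder raises the floor by at most $2\delta$. Suppose $v_{(2)}\ge2n\delta$. Then the two strongest bidders both exceed their floors by at least $2\delta$. One of them is not last, so $t=1$ when bidder $n$ moves, and both bid at least $v_{(2)}-\delta$. Whether or not $v_{(2)}\ge 2n\delta$, the price therefore lies in $[v_{(2)}-2n\delta,v_{(2)}]$.

Finally, let $\delta_k=\eta_k=1/k$ for $k\ge2$. Obtain $F_i^k$ by rounding $v_i$ down to the grid with probability $1-1/k$, and drawing uniformly from the grid otherwise. Then $F_i^k\to F_i$, and $R_k(1)\to E[L]$ and $R_k(0)\to E[v_{(2)}]$. By the intermediate value theorem there are $\theta_k$ with $R_k(\theta_k)\to r$. Choose $c_k\le1/k$ small enough for the construction. The limit of $C_k$ follows from Theorem~\ref{thm:all}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poa}]
By Theorems~\ref{thm:all} and~\ref{thm:interval}, the lowest limit revenue is $E[L]$ and the largest limit welfare loss is $E[v_{(2)}-L]$. Both are attained by sequences of PBE.

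Let the distributions be identical, and let $N_t$ be the number of valuations above $t$. It is binomial with $p=1-F_1(t)$. We have $L>t$ exactly when $N_t\ge1$ and the first of these bidders is not the strongest. Given $N_t\ge1$, this has probability $1-1/N_t$. Hence
\[
E[v_{(2)}-L]=\int_0^1E[\mathbf 1_{\{N_t\ge2\}}/N_t]\,dt,\qquad E[v_{(j)}]=\int_0^1Pr[N_t\ge j]\,dt\quad(j=1,2).
\]
The first integrand is at most $\frac12Pr[N_t\ge2]$ and at most $\beta_nPr[N_t\ge1]$. This gives both bounds.

For tightness, take admissible priors with $F_1(t)\to1-p$ for all $t\in(0,1)$. The maximizing $p$ gives $\beta_n$, and $p\to0$ gives $1/2$. The limit of $\beta_n$ follows from the Poisson approximation, since the ratio that defines it tends to $0$ when $np\to0$ or $np\to\infty$.

For different distributions, concentrate $F_1$ near $1$ and all others near $1-\eta$. Then $E[L]$ is close to $0$, $E[v_{(2)}]$ is close to $1-\eta$, and the lowest limit welfare is close to $\eta$.
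\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Write $w$ for the valuation of bidder $2$ and $Y$ for his bid, which equals his deposit. Let $u$ be uniform on $[0,1]$.

\emph{A family of beliefs.} Suppose he believes that the rival bid is $\max\{s,eu\}$, where $0<s\le e\le1$. A bid below $s$ never wins, and bidding above $e$ only adds cost. A bid $y\in[s,e]$ yields
\[
\frac1e\Big(s(w-s)+\int_s^y(w-b)\,db\Big)-cy=\frac1e\Big(s(w-ce-s)+\int_s^y(w-ce-b)\,db\Big).
\]
So a best response is
\begin{equation}\label{eq:br}
Y=\min\{e,w-ce\}\ \text{ if }w-ce>s,\qquad Y=0\ \text{ otherwise}.
\end{equation}

Unless stated otherwise, after an unexpected deposit $d>0$ he believes that $v_1=\max\{\ell,eu\}$ with $e=\min\{d,1\}$. The rival bid then has the form above with $s=\min\{\ell,e\}$. Bidder $1$ wins at a price of at most $y$ only if $w\le\max\{y,\ell\}+ce$. So this deviation gives type $v$ at most
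\begin{equation}\label{eq:off}
\ell F_2(\ell+ce)-ce+\int_\ell^vF_2(y+c)\,dy.
\end{equation}
After $d=0$, bidder $2$ bids $0$ and wins. Bidder $1$ gets $0$, so~\eqref{eq:off} is also a bound in this case.

\emph{Part (a).} Types below $z$ deposit $z$. The others deposit an amount $D>1$, chosen below. All types bid their valuations. After either deposit, the rival bid has a density on an interval $[s,t]$, which is $[\ell,z]$ or $[z,1]$. This density lies between constants $\underline g>0$ and $\bar g$ that do not depend on $c$. Let bidder $2$ choose his largest best response. It is at most $w$, and it is either $0$ or in $(s,t]$. With $k_1=\sqrt{2\ell/\bar g}$ and $k_2=2/\sqrt{\underline g}$, the following hold for small $c$.
\begin{itemize}
\item If $w<s+k_1\sqrt c$, he bids $0$. Entering yields at most $\bar g\,((w-s)^+)^2/2-c\ell<0$.
\item If $w\ge s+k_2\sqrt c$, he enters. The bid $s+k_2\sqrt c$ yields at least $\underline gk_2^2c/2-c>0$.
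\item If he enters, he bids at least $\min\{t,w-c/\underline g\}$. His payoff is strictly increasing from $s$ up to that point.
\end{itemize}

Let $Q_0(y)=Pr[Y\le y,\ Y<z]$ after the deposit $z$, and $Q_1(y)=Pr[Y\le y]$ after the deposit $D$. Before deposit costs, any type $v$ gets $\int_0^vQ_0$ from the first and $\int_0^vQ_1$ from the second. For small $c$ and all $y$,
\[
Q_0(y)\le F_2(z+c/\underline g)\le F_2(z+k_1\sqrt c)\le Q_1(y).
\]
Define $D$ by $cD=cz+\int_0^z(Q_1-Q_0)$. Then type $z$ is indifferent, lower types weakly prefer $z$, and higher types weakly prefer $D$. For $y<z$ we have $Q_0(y)\to F_2(y)$ and $Q_1(y)\to F_2(z)$ as $c\to0$. Hence
\[
cD\to\int_0^z\big(F_2(z)-F_2(y)\big)\,dy=\int_\ell^zw\,dF_2(w)>0.
\]
In particular $D>1$ for small $c$. All other deposits made in equilibrium cost at most $c$, which gives the stated limit of $C$.

It remains to exclude unexpected deposits. Since $Y\le w$, we have $Q_0\ge F_2$ below $z$ and $Q_1\ge F_2$ everywhere. Also $Q_0\ge F_2(\ell+k_1\sqrt c)$. So the equilibrium payoff of type $v$ is at least
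\[
\int_\ell^vF_2(y)\,dy+\ell F_2(\ell+k_1\sqrt c)-c.
\]
This exceeds $\int_\ell^vF_2$ by at least a positive constant times $\sqrt c$, for small $c$. The bound~\eqref{eq:off} exceeds $\int_\ell^vF_2$ by at most $O(c)$. Both estimates are uniform in $v$ and $d$, so no deviation is profitable.

\emph{Part (b).} Write $F(v)=(v-\ell)/(1-\ell)$ on $[\ell,1]$, and $H(y)=F(y+c)$. Let $s$ be independent of $u$, with distribution function $F(s)/s$ on $[\ell,1]$. Its density is $\ell/((1-\ell)s^2)$, and $\max\{s,u\}$ has distribution $F$. Type $v$ draws his claim from the conditional law of $s$ given $\max\{s,u\}=v$, so that $s\le v$. He bids $v$ and deposits
\[
D(s)=1+\frac1c\int_0^s\big(H(s)-H(\max\{y,\ell\})\big)\,dy.
\]

The function $D$ increases strictly and continuously from $1$ to $D(1)$ on $[\ell,1-c]$, and is constant afterwards. Given the claim $s$, the rival bid is $\max\{s,u\}$, so~\eqref{eq:br} applies with $e=1$. The claims $s\ge1-c$ share one deposit. Staying out is optimal against each of them, and hence against their mixture. Deposits above $D(1)$ are interpreted like $D(1)$, so they are not worth making.

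After the claim $s$ we have $Pr[Y\le y]=H(\max\{y,s\})$. Type $v$ therefore gets
\[
\int_0^vH(\max\{y,s\})\,dy-cD(s)\le U(v):=\ell H(\ell)-c+\int_\ell^vH(y)\,dy,
\]
with equality if $s\le v$. For a deposit $d<1$ we use~\eqref{eq:off} with $e=d$. The expression
\[
\ell F(\ell+ce)-ce=ce\Big(\frac{\ell}{1-\ell}-1\Big)
\]
is nondecreasing in $e\in[0,1]$, because $\ell\ge1/2$. So~\eqref{eq:off} is at most $U(v)$, and the profile is a PBE.

As $c\to0$, $cD(s)\to\int_\ell^sw\,dF(w)$ uniformly in $s$. Therefore
\[
C\to\int_\ell^1\frac{s^2-\ell^2}{2(1-\ell)}\cdot\frac{\ell}{(1-\ell)s^2}\,ds=\frac\ell2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $U_i(v)$ be the best payoff of type $v$, and let $x_i(v)$ be his equilibrium winning probability. As in the proof of Theorem~\ref{thm:all}, $U_i$ is convex with $U_i(0)=0$, and $x_i=U_i'$ almost everywhere. The deviation used for~\eqref{eq:secure} gives
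\[
\int_0^1x_i(v)\,dv=U_i(1)\ge E[1-m_i]-c=\int_0^1Pr[m_i<v]\,dv-c.
\]
Put $e_i^-=Pr[v_i>m_i,\ I\ne i]$ and $e_i^+=Pr[v_i\le m_i,\ I=i]$. Since $v_i$ is independent of $m_i$, the display and the density bounds imply $e_i^-/\bar f-e_i^+/\underline f\le c$. With $\kappa=\bar f/\underline f$, this reads $e_i^-\le\kappa e_i^++\bar fc$.

If $I=i$ and $v_i<m_i$, then the strongest later bidder $j$ has $v_j>m_j$ and loses. These events are disjoint for different $i$, and ties have probability zero. So $\sum_{i\ge k}e_i^+\le\sum_{j>k}e_j^-$. The sums $\Sigma_k=\sum_{i\ge k}e_i^-$ therefore satisfy
\[
\Sigma_k\le\kappa\,\Sigma_{k+1}+n\bar fc,\qquad\Sigma_{n+1}=0,
\]
and so $\Sigma_1\le Ac$. Since $v_{i^*}>m_{i^*}$ almost surely, $Pr[I\ne i^*]\le\Sigma_1\le Ac$.

By the envelope formula, $U_i(v)$ exceeds the Vickrey payoff of type $v$ by at most
\[
\int_0^1Pr[I=i\ne i^*\mid v_i=y]\,dy\le Pr[I=i\ne i^*]/\underline f.
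\]
So the expected payoffs sum to at most $E[v_{(1)}-v_{(2)}]+Ac/\underline f$. They also sum to $E[v_I]-R-C$, and $E[v_I]\ge E[v_{(1)}]-Ac$. The bound on $R+C$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fee}]
The bidders play the original game with unit cost $c+\tau$. Let $C'=(c+\tau)E[\sum_id_i]$. Equilibrium payoffs are nonnegative, so $C'\le1$. The actual waste is
\[
C=\frac c{c+\tau}\,C'\le\sqrt c.
\]
Welfare is $E[v_I]-C$, and the seller's income is $R+C'-C$. Now apply Theorem~\ref{thm:all} and Proposition~\ref{prop:rate} with unit cost $c+\sqrt c$.
\end{proof}

\end{document}
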